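# A CONVERGENCE CRITERION FOR SMALL-STEP SPLITTING METHODS WITH ONE RESOLVENT AND ANY NUMBER OF FORWARD EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent splitting methods for $0\in(A+B)x$ in Hilbert spaces that have constant coefficients and exponentially fading memory. Each iteration uses one resolvent of $A$ and any fixed number of evaluations of $B$, none of them redundant. We determine exactly which of these methods converge weakly, with square-summable increments, on every solvable problem for all small stepsizes. The criterion consists of four explicit conditions when $B$ is monotone and Lipschitz, and of two when $B$ is cocoercive. Linear problems do not suffice to detect it. In particular, if a method converges in this sense for $B=0$ but gives some evaluation of $B$ a negative total weight, then for every stepsize it has an unbounded run on an infinite-dimensional problem with cocoercive $B$.

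**Keywords:** monotone inclusion, splitting method, inertial effect, necessary and sufficient condition, algebraic stability.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $A\colon\mathcal H\to2^{\mathcal H}$ be maximally monotone, and let $B\colon\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz. We are concerned with the problem

$$\text{find } p\in\mathcal H \text{ such that } 0\in(A+B)p, \tag{1.1}$$

which is always assumed to be solvable.

Many methods for (1.1) combine one resolvent of $A$ with several values of $B$. They include Tseng's forward-backward-forward method [3] and the forward-reflected-backward [4], reflected forward-backward [5] and shadow Douglas-Rachford [6] methods. Dung, Hoa, Hue and Thao [1] proposed

$$x_{k+1}=J_{\gamma A}\Big[x_k+\alpha(x_k-x_{k-1})-\gamma\Big(\tfrac52Bx_k-2Bx_{k-1}+\tfrac12Bx_{k-2}\Big)\Big] \tag{1.2}$$

and proved weak convergence for $0\le\alpha<1/3$ and $\gamma<(1-3\alpha)/(3L)$. A related three-value method appears in [7].

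Each of these methods has its own proof. Sharp parameter ranges were recently found within individual families [8]-[10], in each case with a linear counterexample in the plane. For methods that call each operator once there is also a structure theory [11], [12]. We know of no necessary and sufficient convergence criterion for methods that call $B$ several times.

This paper gives such a criterion (Theorem 3.4). It covers consistent constant-coefficient methods with exponentially fading memory, one resolvent per iteration, and any number of non-redundant calls to $B$. Here convergence means weak convergence with square-summable increments for all small $\gamma L$, which is what the proof in [1] yields for (1.2).

Our starting point is the coefficient $-2$ in (1.2). It multiplies a stored value of $B$, and [1] mentions this reuse as a saving in cost. We show that convergence depends on it. If $Bx_{k-1}$ is replaced by $B(x_{k-1}+\beta(x_k-2x_{k-1}+x_{k-2}))$ with any $\beta\ne0$, the method still converges for small steps whenever $B$ is affine. Yet for every stepsize it has an unbounded run on some nonlinear problem. Similarly, Tseng's method lies exactly at the edge of the convergent range in a family of methods that coincide for affine $B$.

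Nonnegativity of weights is a classical condition for the contractivity of Runge-Kutta methods [13]-[15]. Our notion of irreducibility and the idea of separating evaluation points are adapted from Hundsdorfer and Spijker [16]. Those results concern the expansion of a distance in a single step, which does not prevent convergence. Here one fixed operator, with $\gamma L$ arbitrarily small, must drive a whole run to infinity. Prescribing an orbit and then extending the operator is a known device in fixed point theory [17]. The frequency condition (C1) below is a strict form of A-stability; see [18].

## 2. Preliminaries

We follow the terminology of [2]. The scalar product is $\langle\cdot\mid\cdot\rangle$, weak convergence is written $\rightharpoonup$, and $J_A=(\mathrm{Id}+A)^{-1}$. Complex Hilbert spaces are treated as real ones by taking the real part of the scalar product. Thus multiplication by an imaginary number is monotone. The unit circle is $\mathbb T$, and $\mathbf 1=(1,\dots,1)^\top$.

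We use two facts from [2]. Every monotone operator has a maximally monotone extension. In (1.1), both $B$ and $A+B$ are maximally monotone, so their graphs are sequentially closed in the weak-strong topology.

**Definition 2.1.** *The operator $B$ is $1/L$-cocoercive if $\|Bx-By\|^2\le L\langle Bx-By\mid x-y\rangle$ for all $x,y$.*

For $\varepsilon>0$, put $Q_\varepsilon(u,y)=\varepsilon\langle u\mid y\rangle-\|u\|^2$.

**Lemma 2.1.** *(See [19].) Suppose that $Q_\varepsilon(u-u',y-y')\ge0$ for all pairs $(y,u),(y',u')$ in a subset of $\mathcal H\times\mathcal H$. Then this subset lies in the graph of a $1/\varepsilon$-cocoercive operator on $\mathcal H$.*

*Proof.* The hypothesis says that $y\mapsto2u/\varepsilon-y$ is nonexpansive. Apply the Kirszbraun-Valentine extension theorem. □

**Definition 2.2.** *A symbol is a power series $\varphi(z)=\sum_{l\ge0}\varphi_lz^l$ with radius of convergence greater than $1$. It acts on sequences $(v_k)_{k\in\mathbb Z}$ that are bounded as $k\to-\infty$ by $(\varphi v)_k=\sum_l\varphi_lv_{k-l}$.*

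The backward difference is $\nabla=1-z$. Every symbol can be written as $\varphi=\varphi(1)-\varphi'(1)\nabla+\tilde\varphi\nabla^2$ with another symbol $\tilde\varphi$.

**Lemma 2.2.** *Let $\rho$ be a symbol with real coefficients such that $\rho(1)=0$ and $\operatorname{Re}\rho\ge c|1-z|^{2q}$ on $\mathbb T$, where $c>0$ and $q\ge1$ is an integer. Then $\rho'(1)<0$. Moreover, if $v_k=0$ for $k\notin[0,N]$, then*

$$\sum_{k=0}^N\langle(\rho v)_k\mid v_k\rangle\ge c\sum_{k\in\mathbb Z}\|\nabla^qv_k\|^2\ge c\|v_N\|^2 .$$

*Proof.* The first inequality follows from Parseval's identity, and the second from the term $k=N+q$. By the minimum principle, $\operatorname{Re}\rho>0$ in the open unit disc. This excludes a multiple zero at $1$ and determines the sign of $\rho'(1)$. □

## 3. General method and convergence

A *scheme* consists of symbols with real coefficients: a scalar $\rho$ with $\rho(0)=1$, two $n$-vectors $\sigma,\tau$, and an $n\times n$ matrix $\kappa$.

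**Algorithm 3.1.** *Let $\gamma>0$ and let $(x_k,u_k)_{k<0}$ be bounded starting values in $\mathcal H\times\mathcal H^n$. For $k\ge0$, compute*

$$y_k=(\tau x+\kappa u)_k,\qquad u_k^j=\gamma By_k^j\quad(1\le j\le n),\qquad x_k=J_{\gamma A}\big[((1-\rho)x-\sigma^\top u)_k\big]. \tag{3.1}$$

We call the resulting sequences a *run*. The following conventions hold throughout.

1. The scheme is *explicit*. That is, $\kappa(0)$ is strictly lower triangular, and for some $n_0$ we have $\tau_j(0)=0$ for $j\le n_0$ and $\sigma_j(0)=0$ for $j>n_0$. The resolvent is therefore computed after the first $n_0$ calls to $B$.

2. The scheme is *consistent*:
$$\rho(1)=0,\qquad \sigma(1)^\top\mathbf 1=1,\qquad\tau(1)=\mathbf 1,\qquad\kappa(1)\mathbf 1=0 .$$
Thus $x_k=y_k^j=p$, $u_k^j=\gamma Bp$ is a run exactly when $p$ solves (1.1).

3. We put $a=-\rho x-\sigma^\top u$, so that the last equation of (3.1) means $a_k\in\gamma Ax_k$. We also put $w=\sigma(1)$. The number $w_j$ is the total weight that the $j$-th call receives over all iterations that use it.

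**Definition 3.1.** *A scheme is reducible if there is a nonempty set $\mathcal R$ of triples $(i,j,l)$, with $i\ne j$ and $l\in\mathbb Z$, such that for every $z\in\mathbb T$ the space*

$$\mathcal V_z=\{v\in\mathbb C^n: v_i=z^lv_j\text{ for all }(i,j,l)\in\mathcal R\}$$

*contains $\tau(z)$ and is invariant under $\kappa(z)$. Otherwise it is irreducible.*

In a reducible scheme the identities $y^i_k=y^j_{k-l}$ propagate from compatible starting values. Some call then recomputes a known value and can be replaced by storage. Irreducibility means that this has already been done. For instance, (1.2) is an irreducible scheme with $n=1$.

The criterion involves the following conditions.

- **(C1)** There is $c>0$ such that $\operatorname{Re}\rho(z)\ge c|1-z|^2$ on $\mathbb T$.
- **(C2)** $(\sigma^\top\tau)'(1)=0$.
- **(C3)** $w_j\ge0$ for all $j$.
- **(C4)** $w^\top\kappa(1)=0$.

We need three lemmas. The first is the energy estimate behind sufficiency. For $p\in\operatorname{zer}(A+B)$ and $b=\gamma Bp$, set

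$$G_k(p)=\langle a_k+b\mid x_k-p\rangle+\sum_jw_j\langle u_k^j-b\mid y_k^j-p\rangle .$$

Under (C3), each term is nonnegative for $k\ge0$.

**Lemma 3.1.** *Assume (C1) and (C3). Assume also that either (C2) and (C4) hold, or $B$ is $1/L$-cocoercive. There are $\varepsilon_0,C>0$, depending only on the scheme, such that $\gamma L\le\varepsilon_0$ implies*

$$\sup_{k\ge0}\|x_k-p\|^2+\sum_{k\ge0}\Big(G_k(p)+\|\nabla x_k\|^2+\|\nabla u_k\|^2+\|y_k-x_k\mathbf 1\|^2\Big)\le CR^2,$$

*where $R=\sup_{k<0}(\|x_k-p\|+\|u_k-b\mathbf 1\|)$.*

*Proof.* Put $\varepsilon=\gamma L$. By consistency we may translate so that $p=b=0$. Define $y_k$ for $k<0$ by the first formula of (3.1). Fix $N$ and write

$$(v,v')=\sum_{k=0}^N\langle v_k\mid v'_k\rangle,\qquad |v|=(v,v)^{1/2},$$

$$V=|\nabla x|,\qquad S=R+\max_{0\le k\le N}\|x_k\|,\qquad D=\sum_{k=0}^NG_k(0).$$

Every symbol $\varphi$ satisfies $|\varphi v|\le C_\varphi(|v|+\sup_{k<0}\|v_k\|)$.

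Since $\|u_k\|\le\varepsilon\|y_k\|$ for $k\ge0$, the relation $y=\tau x+\kappa u$ gives $\sup_{k\le N}\|u_k\|\le C(\varepsilon S+R)$ for small $\varepsilon$. Likewise,

$$|\nabla u|\le\varepsilon|\nabla y|+CR\le C\varepsilon(V+|\nabla u|)+CR .$$

Let $\tilde u=u-u^1\mathbf 1$. Then $\|\tilde u_k\|\le C\varepsilon\|y_k-x_k\mathbf 1\|$ for $k\ge0$. By consistency, $\kappa u=\kappa(1)\tilde u+\varphi\nabla u$ and $y-x\mathbf 1=\psi\nabla x+\kappa u$ for suitable symbols $\varphi,\psi$. Hence, for small $\varepsilon$,

$$|y-x\mathbf 1|\le C(V+R),\qquad|\nabla u|+|\tilde u|+|\kappa u|\le C(\varepsilon V+R). \tag{3.2}$$

Write $\approx$ for equality up to a constant multiple of $\mathcal E=\varepsilon(V^2+S^2)+R(V+S)$. Summation by parts reads

$$(\nabla v,v')+(v,\nabla v')=(\nabla v,\nabla v')+\langle v_N\mid v'_N\rangle-\langle v_{-1}\mid v'_{-1}\rangle .$$

Let $v$ be one of the $u^j$, and let $v'$ be $x$ or one of the $u^i$. This identity and (3.2) give, for every fixed symbol $\varphi$,

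$$(\nabla v,v')\approx-(v,\nabla v'),\qquad(\varphi\nabla^2v,v')\approx0,\qquad(v,\varphi\nabla^2v')\approx0 .$$

Expanding $\sigma_j$ and $\tau_j$ at $1$ and using the bound on $\tilde u$, we obtain

$$w_j(u^j,\tau_jx)-(\sigma_ju^j,x)\approx-\big(w_j\tau_j'(1)+\sigma_j'(1)\big)(u^1,\nabla x).$$

Since $(u^1,\nabla u^i)\approx(u^i,\nabla u^i)\approx0$, we also have

$$\sum_jw_j(u^j,(\kappa u)^j)\approx(u^1,w^\top\kappa u)\approx(u^1,w^\top\kappa(1)u).$$

Adding these relations gives

$$D+(\rho x,x)\approx-(\sigma^\top\tau)'(1)\,(u^1,\nabla x)+(u^1,w^\top\kappa(1)u). \tag{3.3}$$

Under (C2) and (C4), the right-hand side vanishes. If instead $B$ is cocoercive, choose $j$ with $w_j>0$. Then $|u^j|^2\le C\varepsilon D$, so $|u|\le C(\sqrt{\varepsilon D}+\varepsilon V+R)$. The right-hand side of (3.3) is then at most $C\sqrt\varepsilon(D+V^2)+C\mathcal E$.

Lemma 2.2, applied to the restriction of $x$ to $[0,N]$, gives $(\rho x,x)\ge\frac c2(V^2+\|x_N\|^2)-CRS$. In both cases, therefore,

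$$D+V^2+\|x_N\|^2\le C(\varepsilon S^2+RS)$$

for small $\varepsilon$. Since $S$ is nondecreasing in $N$, it follows that $S^2\le C(\varepsilon S^2+RS)$, and so $S\le CR$. Now let $N\to\infty$ and use (3.2). □

The second lemma provides a signal that keeps all evaluation points apart.

**Lemma 3.2.** *Let the scheme be irreducible and let $\varepsilon>0$. There are a separable Hilbert space $\mathcal K$ and bounded sequences $X_k\in\mathcal K$ and $Y_k,U_k\in\mathcal K^n$, $k\in\mathbb Z$, such that $Y=\tau X+\kappa U$ and*

$$Q_\varepsilon(U^j_k,Y^j_k)\ge1,\qquad Q_\varepsilon(U^i_k-U^j_m,\,Y^i_k-Y^j_m)\ge1\quad\text{for }(k,i)\ne(m,j).$$

*Moreover, scalar products between terms with time indices $k$ and $m$ tend to $0$ as $|k-m|\to\infty$.*

*Proof.* We take $\mathcal K=L^2(\mathbb T;\mathbb C^d)$ and sequences of the form $z^{-k}X(z)$, $z^{-k}Y^j(z)$, $z^{-k}U^j(z)$, where $X,Y^j,U^j$ are $\mathbb C^d$-valued symbols. The last assertion then follows from the Riemann-Lebesgue lemma.

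Call $(i,j,l)$ a *coincidence* if $(Y^i,U^i)=z^l(Y^j,U^j)$. Call $(X,Y,U)$ *admissible* if $Y=\tau X+\kappa U$, if $Q_\varepsilon(U^j,Y^j)>0$ for all $j$, and if

$$Q_\varepsilon(U^i-z^lU^j,\,Y^i-z^lY^j)>0 \tag{3.4}$$

whenever $(i,j,l)$ is not a coincidence. As $Y^j\ne0$, each pair $(i,j)$ has at most one coincidence, and for $i=j$ it is $l=0$. The numbers in (3.4) have positive limits as $|l|\to\infty$, so they are bounded away from zero.

Fix $\beta\in(0,\varepsilon)$ so small that $P=(I-\beta\kappa)^{-1}$ is a symbol. The triple $(1,P\tau,\beta P\tau)$ is admissible, because $(P\tau)(1)=\mathbf 1$. Among all admissible triples, for all $d$, choose one with the fewest coincidences. Suppose that its set $\mathcal R$ of coincidences with $i\ne j$ is nonempty.

Coincidences divide the indices into classes. The space $\mathcal V_z$ is spanned by vectors $E(z)$ that have entries $z^{l_j}$, $l_j\ge0$, on one class and vanish elsewhere. Let $(X',E')$ be $(1,0)$ or $(0,E)$ with such an $E$, and put

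$$Y'=P(\tau X'+\kappa E'),\qquad U'=\beta Y'+E' .$$

Then $Y'=\tau X'+\kappa U'$. Append a small multiple of $(X',Y',U')$ to our triple as a new coordinate. All the strict inequalities persist. For $(i,j,l)\in\mathcal R$, we have $U'^i-z^lU'^j=\beta(Y'^i-z^lY'^j)$, so either the coincidence persists or (3.4) now holds.

The new triple is thus admissible, and minimality forces $Y'(z)\in\mathcal V_z$. Therefore $P\tau\in\mathcal V_z$, and $P=I+\beta P\kappa$ maps $\mathcal V_z$ into itself, hence onto itself. It follows that $\tau\in\mathcal V_z$ and $\kappa\mathcal V_z\subset\mathcal V_z$, contrary to irreducibility. So $\mathcal R$ is empty, and rescaling the triple completes the proof. □

The third lemma is the main construction. The iterates slide ever more slowly along a curve. The deceleration leaves enough room in the monotonicity of $A$ to carry a faint copy of the signal from Lemma 3.2. That signal allows a single operator $B$ to respond differently at the different calls, and the responses add up to an outward push.

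**Lemma 3.3.** *Let the scheme be irreducible and satisfy (C1), and suppose that (C3) or (C4) fails. For all $\gamma,L>0$ there are a problem (1.1) in a separable Hilbert space, with solution $0$, and a run such that $\|x_k\|\ge k^\mu$ for some $\mu>0$ and all $k\ge0$. If (C3) fails, $B$ can be chosen $1/L$-cocoercive.*

*Proof.* Put $\varepsilon=\gamma L/2$ and $Q=Q_\varepsilon$.

*Step 1: the push.* For small $\omega\in[0,\varepsilon]$, define the complex symbols

$$P=(I-\mathrm i\omega\kappa)^{-1},\qquad\chi=\rho+\mathrm i\omega\sigma^\top P\tau. \tag{3.5}$$

Then $(P\tau)(1)=\mathbf 1$ and $\chi(1)=\mathrm i\omega$. By Lemma 2.2, $\lambda:=-\operatorname{Re}\chi'(1)>0$.

Take $\omega=0$ if (C3) fails, and a small $\omega>0$ otherwise. In both cases, some entry of

$$w^\top P(1)=w^\top+\mathrm i\omega w^\top\kappa(1)+O(\omega^2)$$

lies outside $[0,\infty)$. We can therefore choose $\nu\in\mathbb C^n$ with

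$$\operatorname{Re}\nu_j>0\quad\text{for all }j,\qquad\operatorname{Re}\big(w^\top P(1)\nu\big)=-2\lambda. \tag{3.6}$$

*Step 2: the curve.* Let $\phi$ be a smooth even function supported in $[-\frac12,\frac12]$ and nonincreasing on $[0,\infty)$, with $\|\phi\|_{L^2}=1$. In $\mathcal L=L^2(\mathbb R;\mathbb C)$, put $\Gamma(s)=\phi(\cdot-s)$ and $\Phi(d)=\langle\Gamma(0)\mid\Gamma(d)\rangle$. The function $\Phi$ is smooth, even and nonincreasing on $[0,\infty)$. It vanishes for $d\ge1$, and $\Phi''(0)<0$. Hence there are $c_0,d_0>0$ such that

$$1-\Phi(d)\ge c_0d^2\quad(0\le d\le1),\qquad|\Phi'(d)|\ge c_0d\quad(0\le d\le d_0).$$

We shall choose a large $K\ge1$, then a small $\eta>0$ with $\mu:=K\eta^2\le\frac14$, and finally a large starting time $k_0$. All estimates refer to times $t\ge k_0$. Until Step 5, the constants $C$ are independent of $K$, $\eta$ and $k_0$. Set

$$r=t^\mu,\qquad s=2\eta\sqrt t,\qquad h=\dot s=\eta/\sqrt t,\qquad\xi(t)=r\,\Gamma(s),\qquad v(t)=rh\,\Gamma'(s).$$

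We multiply $\xi$ by a smooth cutoff that equals $0$ for $t\le1$ and $1$ for $t\ge2$. The vectors $\xi(t)$ and $v(t)$ are real-valued and orthogonal, and $\dot\xi=Kh^2\xi+v$.

Letting symbols act by integer shifts of $t$, define

$$g^j(t)=\frac\mu t\,\nu_j\,\xi(t),\qquad y=P(\tau\xi+\kappa g),\qquad u=\mathrm i\omega y+g,\qquad a=-\rho\xi-\sigma^\top u .$$

Then $y=\tau\xi+\kappa u$ and $a=-\chi\xi-\sigma^\top Pg$. Note that $\mu/t=Kh^2$.

For large $k_0$ we have $Kh\le1$ and $1/t\le h$. Thus $\|\xi^{(m)}\|\le Crh^m$ and $\|g^{(m)}\|\le CKrh^{m+2}$ for $m\le3$. Apply Taylor's formula to the shifts $l\le t/2$. The remaining shifts contribute exponentially small terms. Using (3.6), we obtain

$$\operatorname{Re}a=-\lambda v+\lambda Kh^2\xi+\varrho,\qquad\|\varrho\|\le Crh^2,\quad\|\dot\varrho\|\le Crh^3, \tag{3.7}$$

$$\|y^j-\xi+(P\tau)_j'(1)\,v\|\le CKrh^2. \tag{3.8}$$

Here $\operatorname{Re}a$ is the pointwise real part. It is the only part of $a$ that contributes to scalar products with values of $\xi$.

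*Step 3: the signal.* Take $\mathcal K,X,Y,U$ from Lemma 3.2. Let

$$\delta_k=\eta^{3/2}k^{\mu-1}=\eta^{-1/2}r(k)h(k)^2\quad(k\ge1),\qquad\delta_k=0\quad(k\le0),$$

and put

$$\hat x_k=\delta_kX_k,\qquad\hat u_k=\delta_kU_k,\qquad\hat y=\tau\hat x+\kappa\hat u,\qquad\hat a=-\rho\hat x-\sigma^\top\hat u .$$

We have $\delta_{k-l}/\delta_k\le1+l$, and this ratio tends to $1$ for fixed $l$. Hence $\|\hat a_k\|\le C\delta_k$ and $\hat y_k=\delta_k(Y_k+o(1))$. For large $k_0$, it follows that $Q(\hat u_k^j,\hat y_k^j)\ge0$ and

$$Q(\hat u^i_k-\hat u^j_m,\,\hat y^i_k-\hat y^j_m)\ge\tfrac14(\delta_k^2+\delta_m^2)\qquad\text{for }(k,i)\ne(m,j). \tag{3.9}$$

Indeed, the cross terms are small when $|k-m|$ exceeds a fixed bound. Below that bound, $\delta_m/\delta_k\to1$ and Lemma 3.2 applies directly.

In $\mathcal H=\mathcal L\oplus\mathcal K$, set

$$\mathbf x_k=(\xi(k),\hat x_k),\quad\mathbf a_k=(a(k),\hat a_k),\quad\mathbf y_k^j=(y^j(k),\hat y_k^j),\quad\mathbf g_k^j=(g^j(k),\hat u_k^j).$$

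In the next two steps, subscripts $1,2$ denote values at integer times $k_1,k_2\ge k_0$, and $d=|s_2-s_1|$. When $d<1$, the ratios $r_2/r_1$ and $h_2/h_1$ tend uniformly to $1$ as $k_0\to\infty$. In that case we abbreviate $r=r_1$ and $h=h_1$.

*Step 4: the operator $A$.* We claim that the pairs $(\mathbf x_k,\mathbf a_k)$, $k\ge k_0$, together with $(0,0)$, form a monotone set. Let $k_1<k_2$ and $M=\langle a_1-a_2\mid\xi_1-\xi_2\rangle$. The component in $\mathcal K$ contributes at least

$$-C\eta^{-1}(r_1^2h_1^4+r_2^2h_2^4), \tag{3.10}$$

and we show that $M$ outweighs this.

Suppose first that $d\ge1$. Then $a_1$ is supported in $(-\infty,s_1+\frac12]$, so it is orthogonal to $\xi_2$. Also $\xi_2$ and $v_2$ are orthogonal to $\xi_1$. By (3.7) and $r_1\le r_2$,

$$M\ge(\lambda K-C)(r_1^2h_1^2+r_2^2h_2^2).$$

For $\lambda K\ge C+1$ and large $k_0$, this outweighs (3.10). The same estimate handles pairs involving $(0,0)$.

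Now let $d<1$. Since $h_1-h_2=d\,h_1h_2/(2\eta^2)$, direct computation gives

$$-\langle v_1-v_2\mid\xi_1-\xi_2\rangle=\frac{r_1r_2h_1h_2}{2\eta^2}\,d\,|\Phi'(d)|,$$

$$\langle h_1^2\xi_1-h_2^2\xi_2\mid\xi_1-\xi_2\rangle=r_1r_2(h_1^2+h_2^2)(1-\Phi(d))+(h_1^2r_1-h_2^2r_2)(r_1-r_2).$$

Both $r$ and $h^2r$ are constant multiples of powers of $s$, with exponents in $[-2,2]$. So the last product is $O(r^2h^2d^2/s_1^2)$, and the second line is at least $c_0r^2h^2d^2$ for large $k_0$. By (3.7),

$$|\langle\varrho_1-\varrho_2\mid\xi_1-\xi_2\rangle|\le Cr^2h^2d^2 .$$

Fix $K$ so large that also $\lambda Kc_0\ge C+1$. Then

$$M\ge r^2h^2\Big(d^2+\frac{\lambda}{3\eta^2}\,d\,|\Phi'(d)|\Big).$$

Because $k_2\ge k_1+1$, we have $d\ge h/2$. If $d\le d_0$, then $M\ge\lambda c_0\eta^{-2}r^2h^4/12$, which outweighs (3.10) for small $\eta$. If $d>d_0$, then $M\ge d_0^2r^2h^2$, which outweighs it for large $k_0$.

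This proves the claim. Let $\gamma A$ be a maximally monotone extension of the set.

*Step 5: the operator $B$.* From now on $C$ may depend on $K$, but not on $\eta$ or $k_0$. We claim that the pairs $(\mathbf y_k^j,\mathbf g_k^j)$, $k\ge k_0$, together with $(0,0)$, satisfy the hypothesis of Lemma 2.1.

Take $(k_1,i)\ne(k_2,j)$. Write $y_1,y_2,g_1,g_2$ for the corresponding components in $\mathcal L$, and put $e_m=y_m-\xi_m$. By (3.8),

$$\|e_m\|\le Cr_mh_m,\qquad|\langle\zeta\xi_m\mid e_m\rangle|\le C|\zeta|r_m^2h_m^2\quad(\zeta\in\mathbb C).$$

Let $d<1$. Since $dr/ds=Khr$,

$$\langle\xi_1\mid\xi_1-\xi_2\rangle=r_1r_2(1-\Phi(d))+r_1(r_1-r_2)\ge r^2\big(\tfrac12c_0d^2-Chd\big).$$

Using $\operatorname{Re}\nu_i>0$, we deduce that

$$\begin{aligned}\langle\nu_i\xi_1\mid y_1-y_2\rangle&=\operatorname{Re}\nu_i\,\langle\xi_1\mid\xi_1-\xi_2\rangle+\langle\nu_i\xi_1\mid e_1\rangle-\langle\nu_i\xi_2\mid e_2\rangle-\langle\nu_i(\xi_1-\xi_2)\mid e_2\rangle\\&\ge r^2\big(\tfrac12c_0\operatorname{Re}\nu_i\,d^2-Chd-Ch^2\big)\ge-Cr^2h^2 .\end{aligned}$$

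The same bound holds with the two points exchanged. As $g_1=Kh_1^2\nu_i\xi_1$ and $g_2=Kh_2^2\nu_j\xi_2$, we obtain

$$Q(g_1-g_2,\,y_1-y_2)\ge-Cr^2h^4 .$$

By (3.9), the component in $\mathcal K$ contributes at least $\eta^{-1}r^2h^4/4$. The total is therefore nonnegative for small $\eta$.

Let $d\ge1$. Then $\xi_1\perp\xi_2$ and $r_m\ge1$. Also $\|e_m\|\to0$ uniformly as $k_0\to\infty$, because $\mu<\frac12$. Hence $\langle\nu_i\xi_1\mid y_1-y_2\rangle\ge\frac12\operatorname{Re}\nu_i\,r_1^2$, and likewise with the points exchanged. For some $c'>0$ and large $k_0$, this gives

$$Q(g_1-g_2,\,y_1-y_2)\ge\sum_{m=1}^2r_m^2(c'h_m^2-Ch_m^4)\ge0 .$$

Pairs involving $(0,0)$ are treated in the same way. This proves the claim.

Let $T$ be the operator given by Lemma 2.1, and put $\gamma B=T+(\mathrm i\omega\,\mathrm{Id}_{\mathcal L}\oplus0)$. Then $B$ is monotone and $L$-Lipschitz, and it is $1/L$-cocoercive if $\omega=0$. Moreover $0\in(A+B)0$.

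For $k\ge k_0$ we have $\gamma B\mathbf y_k^j=(u^j(k),\hat u_k^j)$ and $\mathbf a_k\in\gamma A\mathbf x_k$. So $(\mathbf x_{k_0+k})_{k\ge0}$ is a run whose starting values are the earlier terms, and $\|\mathbf x_{k_0+k}\|\ge(k_0+k)^\mu$. □

We call a scheme *convergent* for a class of operators $B$ if there is $\varepsilon_0>0$ with the following property. For every problem (1.1) with $B$ in the class, in any real Hilbert space, every run with $\gamma L\le\varepsilon_0$ satisfies

$$x_k\rightharpoonup p\ \text{ for some }p\in\operatorname{zer}(A+B),\qquad\sum_{k\ge0}\|x_{k+1}-x_k\|^2<\infty .$$

**Theorem 3.4.** *Consider an explicit, consistent and irreducible scheme.*

1. *It is convergent for monotone $L$-Lipschitz operators if and only if (C1)-(C4) hold.*
2. *It is convergent for $1/L$-cocoercive operators if and only if (C1) and (C3) hold.*
3. *In either case, suppose that (C1) holds and another required condition fails. Then for all $\gamma,L>0$, some problem of the class, in a separable Hilbert space, has a run with $\|x_k\|\to\infty$.*

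*Proof. Sufficiency.* Lemma 3.1 gives boundedness and square-summable increments. It also gives $\nabla u_k\to0$ and $y_k^j-x_k\to0$. By consistency,

$$a+w^\top u=-\nabla f,\qquad f=\varphi_1x+\varphi_2^\top u,$$

for symbols $\varphi_1,\varphi_2$ with $\varphi_1(1)=-\rho'(1)>0$. Thus $a_k+\gamma Bx_k\to0$, and every weak cluster point $p$ of $(x_k)$ solves (1.1).

We next show that $u_k^j\rightharpoonup b=\gamma Bp$ along any subsequence on which $x_k\rightharpoonup p$. Since $u_k^i-u_k^j\to0$, it is enough to consider one $j$ with $w_j>0$. For this $j$, the convergence $G_k(p)\to0$ gives $\langle u^j_k-b\mid y^j_k-p\rangle\to0$. Let $\bar u$ be a weak cluster point of $u_k^j$ along the subsequence. Passing to the limit in $\langle\gamma Bv-u_k^j\mid v-y_k^j\rangle\ge0$ gives $\langle\gamma Bv-\bar u\mid v-p\rangle\ge0$ for all $v$. Hence $\bar u=b$.

Let $p'$ be another cluster point and let $b'=\gamma Bp'$. Then

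$$G_k(p)-G_k(p')=\langle\nabla f_k\mid p-p'\rangle+\langle b-b'\mid x_k-w^\top y_k\rangle .$$

Under (C4), $x-w^\top y=\nabla f^*$ with $f^*=\varphi_3x+\varphi_4^\top u$ for some symbols $\varphi_3,\varphi_4$. In the cocoercive case, monotonicity of $A$ gives $\langle b-b'\mid p-p'\rangle\le0$, so $b=b'$, and we take $f^*=0$. Since the $G_k$ are summable, the sequence

$$\langle f_k\mid p-p'\rangle+\langle b-b'\mid f^*_k\rangle$$

converges. As $\nabla x_k\to0$ and $\nabla u_k\to0$, each $\varphi_m$ may be replaced here by $\varphi_m(1)$. Comparing the limits along the two subsequences, and using $\|b-b'\|\le\gamma L\|p-p'\|$, we get

$$-\rho'(1)\|p-p'\|^2\le C\gamma L\|p-p'\|^2 .$$

For small $\gamma L$ this forces $p=p'$, which proves weak convergence.

*Necessity of (C1).* Take $B=0$, $u=0$ and $\mathcal H=\mathbb C$. If $\operatorname{Re}\rho(\zeta)=0$ for some $\zeta\in\mathbb T\setminus\{1\}$, then $x_k=\zeta^{-k}$ is a nonconvergent run for $\gamma A=-\rho(\zeta)\,\mathrm{Id}$. So $\operatorname{Re}\rho$ has no zero on $\mathbb T\setminus\{1\}$. Its mean is $\rho(0)=1$, so it is positive there. Being even and analytic in the angle, it is comparable to $|1-z|^{2q}$ for some integer $q\ge1$.

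Suppose that $q\ge2$. For small $\theta>0$, let $\zeta=e^{\mathrm i\theta}$ and $\gamma A=-\mathrm i\operatorname{Im}\rho(\zeta)\,\mathrm{Id}$, and start from $x_k=\zeta^{-k}$, $k<0$. The error $e_k=x_k-\zeta^{-k}$ satisfies

$$(\rho e)_k-\mathrm i\operatorname{Im}\rho(\zeta)\,e_k=-\operatorname{Re}\rho(\zeta)\,\zeta^{-k}\qquad(k\ge0).$$

Pairing with $e_k$, summing and applying Lemma 2.2 gives $|e_k|\le C(k+1)\theta^4$. Thus $|\nabla x_k|\ge\theta/2$ for at least $c\theta^{-3}$ steps, and $\sum_{k\ge0}|\nabla x_k|^2\ge c/(4\theta)$.

Now take the direct sum of these examples with $\theta_m=\theta_0/m^2$, where $\theta_0$ is small, and scale the $m$-th run by $1/m$. This is a run in $\ell^2$, for a bounded skew operator $A$, whose increments are not square-summable. Hence $q=1$.

*Assertion 3.* If (C3) or (C4) fails, apply Lemma 3.3. Suppose that (C2) fails. For small $\omega\in(0,\gamma L]$, the symbol $\chi$ in (3.5) satisfies

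$$\chi(1)=\mathrm i\omega,\qquad\operatorname{Im}\chi'(1)=\omega(\sigma^\top\tau)'(1)+O(\omega^2)\ne0 .$$

So $\operatorname{Re}\chi$ changes sign on $\mathbb T$ at $1$, and $\operatorname{Re}\chi(\zeta)<0$ for some $0<|\zeta|<1$. On $\mathbb C$, take $\gamma A=-\chi(\zeta)\,\mathrm{Id}$ and $\gamma B=\mathrm i\omega\,\mathrm{Id}$. Then $x_k=\zeta^{-k}$, $y_k=(P\tau)(\zeta)\zeta^{-k}$, $u_k=\mathrm i\omega y_k$ is a run with $|x_k|\to\infty$.

This proves assertion 3, and with it the necessity of the remaining conditions. □

We now apply the theorem to some concrete methods. Any tail of a run is again a run. So when the memory is finite, the stored forward values in the divergent runs can be taken to be true values of $\gamma B$.

**Example 1.** Method (1.2) corresponds to

$$\rho=(1-z)(1-\alpha z),\qquad\sigma=\tfrac52-2z+\tfrac12z^2,\qquad\tau=z,\qquad\kappa=0 .$$

Conditions (C2)-(C4) hold. Since $\operatorname{Re}\rho(e^{\mathrm i\theta})=(1-\cos\theta)(1-\alpha-2\alpha\cos\theta)$, condition (C1) means $-1<\alpha<\frac13$.

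Fix such an $\alpha$, and replace $Bx_{k-1}$ by $B(x_{k-1}+\beta\nabla^2x_k)$ with $\beta\ne0$. The new scheme has

$$\sigma=\big(\tfrac52+\tfrac12z^2,\,-2\big)^\top,\qquad\tau=\big(z,\ z^2+\beta z(1-z)^2\big)^\top .$$

It is irreducible because $\tau_2$ is not a monomial, and $w=(3,-2)^\top$. For every stepsize, it therefore has an unbounded run with cocoercive $B$.

For affine $B$, however, it coincides with the one-call scheme with $\tau=z$ and $\sigma=\frac52-2z+\frac12z^2-2\beta(1-z)^2$, which is convergent.

**Example 2.** For $0<\lambda<2$ and $\theta\ne0$, consider

$$x_k=J_{\gamma A}(p_k-\gamma Bp_k),\qquad p_{k+1}=p_k+\lambda\Big[x_k-p_k-\frac\gamma\theta\Big(B\big(p_k+\theta(x_k-p_k)\big)-Bp_k\Big)\Big].$$

For $\theta=1$ this is Tseng's method with relaxation. For affine $B$ it does not depend on $\theta$. With $F=\lambda z/(1-(1-\lambda)z)$, its symbols are

$$\rho=1-F,\qquad\sigma=\begin{pmatrix}1-F/\theta\\F/\theta\end{pmatrix},\qquad\tau=\begin{pmatrix}F\\\theta+(1-\theta)F\end{pmatrix},\qquad\kappa=\frac F\theta\begin{pmatrix}1\\1-\theta\end{pmatrix}\begin{pmatrix}1&-1\end{pmatrix}.$$

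The scheme is irreducible, because $\kappa\tau=F(F-1)(1,1-\theta)^\top$ satisfies no identity $v_1=z^lv_2$. Condition (C1) holds since, on $\mathbb T$,

$$\operatorname{Re}\rho=\frac{(2-\lambda)|1-z|^2}{2|1-(1-\lambda)z|^2}.$$

Moreover $\sigma^\top\tau=2F-F^2$ and $w=(1-1/\theta,\,1/\theta)^\top$, so (C2) and (C4) hold.

Hence the method is convergent if and only if $\theta\ge1$. If the second call is made at any fixed fraction of the way from $p_k$ to $x_k$, short of $x_k$, convergence fails for every stepsize.

**Example 3.** Consider

$$x_{k+1}=J_{\gamma A}\big[x_k-\gamma B(2x_k-x_{k-1}+\gamma e_k)\big],\qquad e_k=B\Big(\frac{x_k+x_{k-1}}2\Big)-\frac{Bx_k+Bx_{k-1}}2 .$$

Here $\tau=(z,\frac12(z+z^2),2z-z^2)^\top$, so the scheme is irreducible. It satisfies (C1)-(C3) with $w=(0,0,1)^\top$, but $w^\top\kappa(1)=(-1,1,0)$.

It is thus convergent for cocoercive $B$. It is also convergent for affine monotone $B$, where it reduces to the method of [5]. Nevertheless, for every stepsize it has an unbounded run with a monotone Lipschitz $B$.

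## 4. Conclusions

For explicit, consistent and irreducible schemes with one resolvent per iteration, small-step weak convergence with square-summable increments is decided by (C1)-(C4). For cocoercive $B$ it is decided by (C1) and (C3). A negative coefficient such as the one in (1.2) is admissible only when the same value of $B$ is reused with enough positive weight to offset it.

We have not determined the largest admissible stepsize. Nor have we decided weak convergence alone in the borderline case where $\operatorname{Re}\rho$ is positive on $\mathbb T\setminus\{1\}$ but vanishes at $1$ to order at least four. Lemma 3.3 uses infinite dimensions and a general maximally monotone $A$, so the criterion may differ in a fixed finite dimension or when $A$ is a subdifferential.
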